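# The largest facets of the quadratic assignment polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.**
We ask how many vertices a facet of the quadratic assignment polytope of order $n$ can contain. A non-negativity facet misses $(n-2)!$ of the $n!$ vertices. For all sufficiently large $n$, we prove that every other facet misses at least $(n-3)(n-2)!$ vertices, and we list the facets that attain this bound. This is the case $t=2$ of a theorem valid for each fixed $t\ge2$ and $n$ large: a non-negative function of degree at most $t$ which is non-zero on fewer than $(n-t-1)(n-t)!$ permutations is a non-negative combination of indicators of $t$-cosets. The threshold is exact, and we determine all the exceptions at the threshold.

**Key words:** quadratic assignment problem, polytope, facets, Birkhoff's theorem, functions on permutations.

## 1. Introduction, notations

The quadratic assignment problem (QAP) minimizes a quadratic function of the entries $x_{ij}$ of a permutation matrix of order $n$. Write $y_{ij\,hk}$ for the product $x_{ij}x_{hk}$, where $i\ne h$ and $j\ne k$. The quadratic assignment polytope $P_n$ is the convex hull of the resulting $n!$ points $(x,y)$. The relaxation $P'_n$ of Adams and Johnson (1994) consists of the assignment equalities, their products by the variables $x_{ij}$, and the non-negativity constraints.

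Padberg and Rijal (1996), Jünger and Kaibel (2001a), and Billionnet, Elloumi and Faye show that these equalities define the affine hull of $P_n$, and that the inequalities $y_{ij\,hk}\ge0$ induce facets. The last authors place these facets in the family

$$I_C\equiv\quad \sum_{c\in C}y_{ij\,lc}\le y_{ij\,hk}+\sum_{c\in C}\ \sum_{b\notin\{j,k,c\}}y_{lc\,hb}.$$

Here $i,h,l$ are distinct rows, $j,k$ are distinct columns, and $C$ is a set of at most $n-3$ other columns. The slack of $I_C$ at a vertex is 0 or 1. Summing it over the vertices shows that this facet misses exactly
$$\bigl(1+|C|(n-4)\bigr)(n-2)!$$
of them. This number jumps by a factor $n-3$ between $C=\emptyset$ and $|C|=1$. Does any facet of $P_n$ fall inside the jump?

We prove that for large $n$ none does (Theorem 2). The facets with the most vertices are the non-negativity facets. The next ones miss $(n-3)(n-2)!$ vertices and are, up to transposition, exactly

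$$y_{ij\,lc}\le\sum_{a\in A}y_{ij\,ha}+\sum_{b\in B}y_{lc\,hb},\tag{L}$$

$$y_{lc\,ij}+y_{lc\,ik}+y_{lc\,hj}+y_{lc\,hk}\le x_{lc}+y_{ij\,hk}+y_{ik\,hj}.\tag{R}$$

The rows $i,h,l$ are distinct, and so are the columns $j,k,c$. In (L), the sets $A,B$ are non-empty and partition $\{1,\dots,n\}\setminus\{j,c\}$. The choice $A=\{k\}$ gives $I_{\{c\}}$.

Blanchard, Elloumi, Faye and Wicker (2003) propose a large family of facets which, to our knowledge, contains (L). Jünger and Kaibel (2001b) introduce the box inequalities. Aurora and Mehta (2014) and Aurora and Tiwary (2020) give further facets, including another form of $I_{\{c\}}$. Inequality (R) belongs to the general class of valid inequalities of Aurora and Mehta. These works construct facets, whereas our question concerns all facets, known or not. For the cut polytope, Deza and Deza (1993) show that the triangle facets have the most vertices.

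The question also bears on a statement of Ellis, Friedgut and Pilpel (2011, Theorem 27). It asserts that every non-negative function of degree at most $t$ on permutations is a non-negative combination of indicators of $t$-cosets. For $t=1$ this is the dual of Birkhoff's theorem. Filmus (2017) shows that it fails in higher degree.

Ellis, Filmus and Friedgut (2015) prove an approximate substitute for 0-1 functions of degree at most $t$, or close to such degree. In the first case, a support of size $c(n-t)!$ agrees with a union of $t$-cosets up to a relative error $O_t(c/\sqrt n)$.

For fixed $t\ge2$ and $n$ large, we show that the original statement holds without error, for real-valued functions, whenever $c<n-t-1$. It fails at $c=n-t-1$, and we list all the exceptions there (Theorem 1). We do not compute how large $n$ must be.

Section 2 treats functions of degree 1. Section 3 describes functions with a small support. It uses differences along transpositions, as in Filmus, Kindler, Lifshitz and Minzer (2020), and majority decoding, as in Blum, Luby and Rubinfeld (1993). Sparse representations in degree 1 appear in Filmus (2021). Section 4 proves the theorems.

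We use the following notations.

A *cell* is a row-column pair, and a *line* is a row or a column. Two cells are *compatible* if no line contains both. An *$s$-matching* is a set of $s$ pairwise compatible cells. The set $\Pi_n$ of permutations is the set of $n$-matchings. We write $T+w$ and $T-u$ for adding and removing a cell.

The *coset* $[T]$ is the set of permutations containing the matching $T$. It is an *$s$-coset* if $|T|=s$, and its indicator is $x_T$. A cell is *free* for $T$ if it is compatible with every cell of $T$. The free cells form a square grid, which identifies $[T]$ with $\Pi_{n-|T|}$.

A function has *degree at most $t$* if it is a linear combination of the $x_T$ with $|T|\le t$. The assignment equalities allow us to use only $|T|=t$. The function is *elementary* if it is a non-negative combination of the $x_T$ with $|T|=t$.

We write $\|f\|$ for the size of the support of $f$, $\Pr(\cdot\mid T)$ for the uniform probability on $[T]$, and $\mu_f(T)=\Pr(f\ne0\mid T)$. By averaging, an upper bound on $\mu_f$ for all $s$-matchings also holds for smaller matchings.

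Asymptotic statements concern sequences of functions, with $t$ fixed and the order tending to infinity. Implied constants depend only on $t$ and on the constants in the hypotheses.

For matchings of bounded size, $\Pr(T'\mid T)\le1/(n-|T|)$ if $T'\not\subseteq T$, and $\Pr(T'\mid T)=O(n^{-2})$ if $T'$ has at least two cells outside $T$. By inclusion-exclusion, if each of $k$ distinct $s$-cosets has at least a fraction $\alpha$ of its elements in a set $X$, then

$$|X|\ge k\Bigl(\alpha-\frac{k}{2(n-s)}\Bigr)(n-s)!.\tag{1}$$

## 2. Results on linear assignment problems

We first recall three known results.

**RESULT 1** (duality for the linear assignment problem).
Let $V$ be a set of cells avoided by some permutation. If $g$ has degree at most 1 and is non-negative on all permutations avoiding $V$, then $g=\sum_w a_wx_w$ with $a_w\ge0$ for $w\notin V$.

**RESULT 2** (Erdős 1945).
Consider $K\geq 1$ independent variables, each uniform on two distinct real values. Their sum takes any given value with probability at most $K^{-1/2}$.

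**RESULT 3.**
Let $n\ge2d\ge2$. Suppose that $\sum_{A\subseteq\{1,\dots,d\}}(-1)^{|A|}f\bigl(\pi\prod_{a\in A}\sigma_a\bigr)=0$ for every permutation $\pi$ and all disjoint transpositions $\sigma_1,\dots,\sigma_d$. Then $f$ has degree at most $d-1$.

Indeed, $f$ is orthogonal to the two-sided ideal generated by $\prod_a(1-\sigma_a)$. By Young's rule, twisted by the sign, this ideal consists of the isotypic components $\lambda$ dominated by $(n-d,d)$, that is, those with $\lambda_1\le n-d$. The other components span the functions of degree at most $d-1$ (Ellis, Friedgut and Pilpel 2011, Theorem 7).

In the rest of this section the order is $N$. Let $g=\nu+\sum_w b_wx_w$. A cell is called positive or negative according to the sign of $b_w$. One may add a constant to a line of $b$ and subtract it from $\nu$ without changing $g$.

A *rectangle* is the set of four cells in two rows $i,h$ and two columns $j,k$. Its *alternating sum* $b_{ij}+b_{hk}-b_{ik}-b_{hj}$ is the change in $g$ when one diagonal is exchanged for the other, so it depends only on $g$. We can *normalize at a cell $z$*, making $b$ vanish on both lines through $z$. Every other coefficient $b_w$ is then the alternating sum of the rectangle with opposite corners $w,z$.

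For $v=(i,j)$ and a permutation $\pi$ not containing $v$, let $\pi^v$ be obtained by replacing the two cells of $\pi$ on the lines of $v$ with $v$ and $(\pi^{-1}(j),\pi(i))$. If $v\in\pi$, put $\pi^v=\pi$. For uniform $\pi$, the permutation $\pi^v$ is uniform in $[v]$. Given $v\notin\pi$, the second new cell is uniform among the cells compatible with $v$.

**LEMMA 1.**
Fix $\theta>0$. Let $B$ be a set of $O(N)$ cells such that every line has at least $\theta N$ cells outside $B$. Then the probability of avoiding $B$ is bounded away from 0.

**PROOF.**
Only $O(1)$ lines contain more than $\theta N/2$ cells of $B$. The set $B_0$ of cells of $B$ lying on two such lines is avoided with probability $1-o(1)$.

Add the other cells one at a time. Let $B'$ be the current set and $w$ the next cell. A permutation $\pi$ that contains $w$ and avoids $B'$ admits at least $\theta N/2$ transpositions that remove $w$ and create no cell of $B$. Each resulting permutation $\pi'$ determines $\pi=(\pi')^w$. So adding $w$ divides the avoidance probability by at most $1+2/(\theta N)$. There are $O(N)$ steps. □

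**LEMMA 2.**
Fix $c>0$ and $0<\theta<1/4$. Let $g$ have degree at most 1 and vanish on at least a fraction $c$ of $\Pi_N$, or of some 1-coset. Then $g=\nu+\sum_w b_wx_w$, where:

(i) $O(N)$ coefficients are non-zero, and every line has at most $2\theta N$ negative cells;

(ii) for matchings with $|M|\le2$, $\Pr\bigl(g\le\nu+\sum_{w\in M}b_w\mid M\bigr)$ is bounded away from 0;

(iii) if $|M|\le1$ and $v$ is a negative cell free for $M$, then
$$\Pr(g<0\mid M+v)\ge\Pr(g=0\mid M)-4\theta-o(1).$$

**PROOF.**
a) We show that $O(N^3)$ rectangles have a non-zero alternating sum. Only $O(N^3)$ rectangles meet the lines of a given cell, so we may assume $\Pr(g=0)\ge c$.

Take a uniform permutation and pair its rows at random. This gives $\lfloor N/2\rfloor$ rectangles. Let $K$ be the number of them with a non-zero alternating sum, and put $\kappa=E(K)$. Two independent uniform rectangles have no common line with probability $1-O(1/N)$. Hence $\operatorname{Var}K\le\kappa+O(\kappa^2/N)$.

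Given the rectangles, their diagonals are chosen independently and uniformly. If $\kappa>0$, Chebyshev's inequality and Result 2 give
$$c\le4/\kappa+O(1/N)+\sqrt{2/\kappa}.$$
Thus $\kappa=O(1)$, which proves the claim.

b) Some cell lies in only $O(N)$ of these rectangles. Normalizing at it gives $O(N)$ non-zero coefficients.

Now subtract from each row and each column, simultaneously, its $\lceil\theta N\rceil$-th smallest entry. This entry is zero for all but $O(1)$ lines. So there are still $O(N)$ non-zero coefficients. Each line now has at most $\theta N+O(1)$ negative cells and at least $\theta N-O(1)$ non-positive cells. This proves (i). Lemma 1, applied to the positive cells free for $M$, proves (ii).

c) Take $\pi$ uniform in $[M]$. Except with probability $4\theta+o(1)$, the cells of $\pi$ on the lines of $v$ are non-negative and the second new cell of $\pi^v$ has coefficient zero. Then $g(\pi^v)<g(\pi)$, which proves (iii). □

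**LEMMA 3.**
Let $g$ have degree at most 1, with $\Pr(g=0)\ge c$ for a fixed $c>0$, and $\Pr(g<0)=O(1/N)$. Then $g=\sum_w b_wx_w$ with $O(N)$ non-zero coefficients, of which $O(1)$ are negative.

**PROOF.**
Apply Lemma 2 with $\theta=c/10$. By (iii), every negative cell $v$ has $\Pr(g<0\mid v)\ge c/2$. By (1), there are $O(1)$ such cells. Some zero of $g$ therefore avoids them all, so $\nu\le0$. Property (ii) with $M=\emptyset$ gives $\nu\ge0$. □

## 3. Functions with a small support

An *$s$-marked permutation* is a pair $(\pi,R)$, where $R$ is an ordered set of $s$ cells of $\pi$. Such pairs are chosen uniformly. When we work in $[T]$, the marked cells are taken outside $T$.

**DEFINITION 1.**
Let $T=((i_a,j_a))_{a\le s}$ and $R=((r_a,c_a))_{a\le s}$ be ordered matchings on disjoint lines. For $\pi\in[T\cup R]$ and $A\subseteq\{1,\dots,s\}$, let $\pi_A$ be obtained by exchanging the values of $\pi$ in rows $i_a$ and $r_a$ for each $a\in A$. Put
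$$D_{T,R}f(\pi)=\sum_A(-1)^{|A|}f(\pi_A).$$

**LEMMA 4.**
Let $f$ have degree at most $t$, and let $1\le s\le t$. Then $D_{T,R}f$ has degree at most $t-s$ on $[T\cup R]$. For large $n$, an $s$-marked permutation of $[T]$ satisfies
$$\Pr\bigl(f(\pi)\ne D_{T,R}f(\pi)\bigr)\le2^{s+1}\max_{T'\subsetneq T}\mu_f(T').$$

**PROOF.**
A term $x_M$ cancels unless $M$ meets each pair of rows $\{i_a,r_a\}$. If it meets them all, at most $t-s$ of its factors lie in other rows, and its remaining factors are constant for each $A$.

Let $T_A$ be $T$ with the cells indexed by $A$ removed. The permutation $\pi_A$ determines $\pi$ and the rows $r_a$ for $a\in A$. It is therefore uniform on a subset of $[T_A]$ of density $1-O(1/n)$. Hence $\Pr(f(\pi_A)\ne0)\le2\mu_f(T_A)$. Sum over $A\ne\emptyset$. □

**LEMMA 5.**
Fix $s$. Let $F$ be any function on $\Pi_N$. Suppose that numbers $\gamma_R$ satisfy $\Pr(F(\pi)\ne\gamma_R)\le\varepsilon$ for an $s$-marked permutation. Then some constant $\gamma$ satisfies $\Pr(F\ne\gamma)\le3\varepsilon+O(1/N)$.

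**PROOF.**
Mark the same permutation twice, independently, by $R$ and $R'$. Then $\Pr(\gamma_R\ne\gamma_{R'})\le2\varepsilon$. The law of $(R,R')$ is within $O(1/N)$, in total variation, of that of two independent uniform ordered matchings. So some fixed $R'$ has $\Pr(\gamma_R\ne\gamma_{R'})\le2\varepsilon+O(1/N)$. Take $\gamma=\gamma_{R'}$. □

**LEMMA 6.**
Let $t\ge1$, $\varepsilon=2^{-3t-3}$ and $\delta=\varepsilon/(2^{t+4}t)$. Let $f$ have degree at most $t$, with $\|f\|=O((n-t+1)!)$ and $\mu_f(U)\le\delta$ for every $(t-1)$-matching $U$. For large $n$,
$$f=\sum_{T\in H}b_Tx_T,\qquad |H|\le\frac{2\|f\|}{(n-t)!},$$
where $H$ is a family of $t$-matchings, the $b_T$ are non-zero, and every $(t-1)$-matching lies in at most $2\delta n$ members of $H$.

**PROOF.**
a) We first show that a function $r$ of degree at most $t$ is zero if $\mu_r(T)\le\varepsilon$ for all $t$-matchings $T$. This is clear for a constant. Otherwise let $d\ge1$ be its least degree, and write $r=\sum_{|M|=d}q_Mx_M$.

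For $|T|=d$, the function $D_{T,R}r$ is a constant $\Delta(T,R)$. By Lemma 4, for each $T$ it is non-zero for at most a fraction $(2^{d+1}+1)\varepsilon$ of the $R$.

The $a$-th cells of $T$ and $R$ span a rectangle. The number $\Delta(T,R)$ is the alternating sum of the $q_M$ over the $4^d$ matchings $M$ that take one corner from each of these rectangles. An alternating sum on a rectangle is the signed sum of those on the four rectangles joining its corners to a cell outside its lines. Consequently, for every ordered $d$-matching $Y$ free for $T\cup R$,
$$\Delta(T,R)=\sum_M\pm\Delta(M,Y).$$

For random $Y$, each of these $4^d$ terms is non-zero with probability at most $2^{d+2}\varepsilon$. For some $Y$ they all vanish. Thus every $\Delta(T,R)$ is zero, and Result 3 contradicts the choice of $d$.

b) By Lemmas 4 and 5, every $t$-matching $T$ has a number $b_T$ such that $\Pr(f\ne b_T\mid T)\le\varepsilon/2$. Let $H=\{T:b_T\ne0\}$. Each member of $H$ has $\mu_f(T)\ge3/4$.

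Put $N=n-t+1$. If a $(t-1)$-matching $U$ lies in at least $k$ members, where $k\le N/4$, then (1) applied inside $[U]$ gives $\mu_f(U)\ge k/(2N)$. So $U$ lies in at most $2\delta n$ members.

c) Let $H'\subseteq H$ have size $O(n)$, and let $T$ be any $t$-matching. At most $2t\delta n$ members of $H'$ have exactly one cell outside $T$. Therefore
$$\Pr(\pi\text{ contains a member of }H'\setminus\{T\}\mid T)\le2t\delta+o(1)\le\varepsilon/2.$$
For $T\in H'$, at least half of $[T]$ thus lies in the support of $f$ and in no other coset of $H'$. Hence $|H'|\le2\|f\|/(n-t)!$.

This bound is $O(n)$. It holds for $H$ itself, since otherwise a subfamily of size just above it would be a counterexample. Taking $H'=H$, we can now apply a) to $r=f-\sum_{T\in H}b_Tx_T$. □

**LEMMA 7.**
Fix $s\geq1$. Let $F$ be any function on $\Pi_N$. Suppose that functions $D_R$ of degree at most 1 on $[R]$ satisfy $\Pr(F(\pi)\ne D_R(\pi))=o(1)$ for an $s$-marked permutation. Then $\Pr(F\ne g)=o(1)$ for some $g$ of degree at most 1.

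**PROOF.**
Choose independently a uniform cell $z$ and uniform ordered $s$-matchings $R,R'$. With probability $1-o(1)$, all three lie on disjoint lines and $D_R=D_{R'}$ on a fraction $1-o(1)$ of $[R\cup R']$. This follows by marking twice, as in Lemma 5, and using Markov's inequality.

By Lemma 6 with $t=1$, the difference $D_R-D_{R'}$ on this coset is then a combination of $o(N)$ variables $x_w$. With probability $1-o(1)$, none of their cells lies on a line through $z$.

Let $q^R$ be the coefficients of $D_R$, normalized at $z$. Comparing alternating sums shows that $q^R_w=q^{R'}_w$ for all but $o(N)$ cells free for $R\cup R'$. When this holds, say that $R$ *agrees* with $R'$.

By averaging, fix $z,R_0,R_1$ on disjoint lines such that a fraction $1-o(1)$ of all $R$ agree with both $R_0$ and $R_1$. Put $q_w=q_w^{R_0}$ if $w$ is free for $R_0$. Otherwise put $q_w=q_w^{R_1}$ if $w$ is free for $R_1$. Put $q_w=0$ on the $2s^2$ remaining cells.

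If $R$ agrees with both, then $q^R$ and $q$ differ on $o(N)$ cells free for $R$. So $D_R-\sum_w q_wx_w$ is constant on a fraction $1-o(1)$ of $[R]$. Apply Lemma 5 to $F-\sum_w q_wx_w$. □

**PROPOSITION 1.**
Let $t\ge2$, and let $f$ have degree at most $t$ with $\|f\|\le(n-t+1)!$. For every $(t-1)$-matching $U$ there is a function $g_U$ of degree at most 1 on $[U]$ such that $\Pr(f\ne g_U\mid U)=o(1)$.

**PROOF.**
Every $U'\subsetneq U$ has $\mu_f(U')\le1/(n-t+2)$. Apply Lemma 4 with $s=t-1$, then Lemma 7. □

## 4. The largest facets

From now on $t\ge2$, $N=n-t+1$, and
$$\tau=(n-t-1)(n-t)!=(N-2)(N-1)!.$$

**DEFINITION 2.**
Let $T$ be a $t$-matching and $\ell$ a line containing no cell of $T$. Let $\ell_T$ be the set of the $n-t$ cells of $\ell$ free for $T$, and let $\varphi:\ell_T\to T$ be non-constant. The associated *line function* is
$$\sum_{w\in\ell_T}x_{T-\varphi(w)+w}-x_T.$$

Let $U$ be a $(t-1)$-matching, and let $u,u'\in U$, possibly equal. Take a rectangle of cells free for $U$, with diagonals $\{a,a'\}$ and $\{d,d'\}$. The associated *rectangle function* is
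$$x_U(1-x_a-x_{a'}-x_d-x_{d'})+x_{U-u+a+a'}+x_{U-u'+d+d'}.$$

Functions of these two kinds are called *exceptional*. For $t=2$ they are the slacks of (L), its transpose, and (R).

**PROPOSITION 2.**
For large $n$, an exceptional function is 0-1 valued, its support has size $\tau$, and its support contains no $t$-coset.

**PROOF.**
For a line function, the cosets $[T-\varphi(w)+w]$ are disjoint and cover $[T]$. So the function is the indicator of their union minus $[T]$, a set of size $\tau$.

A rectangle function is, on $[U]$, the indicator of avoiding the rectangle. Outside $[U]$ it is the sum of the indicators of two disjoint cosets. Its sum over $\Pi_n$ is $(N-4+2)(N-1)!=\tau$.

Suppose that the support contains a $t$-coset $[T']$. For large $n$, we can extend $T'$ to a permutation avoiding any bounded set of other cells.

Consider a line function, and say that $\ell$ is a row. Every permutation of the support omits exactly one cell of $T$. Hence $T'=T-u+w'$, where $w'$ shares a line with $u$. If $w'\in\ell$, the function vanishes on $[T']$. Otherwise we add one cell of $\ell$ to $T'$:

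- if $w'$ is in the row of $u$, add the cell of $\ell$ in the column of $u$;
- if $w'$ is in the column of $u$, add a cell $w\in\ell_T$ with $\varphi(w)\ne u$.

The function vanishes on the resulting coset, a contradiction.

Consider a rectangle function. If $T'=U+w$, some corner of the rectangle is equal to $w$ or compatible with it, so $[T']$ contains a zero. If $U\not\subseteq T'$, then $T'$ must be $U-u+a+a'$ or $U-u'+d+d'$. The function then vanishes on $[T'\cup U]$. □

In the next two propositions, $f$ is **non-negative, of degree at most $t$, not elementary, and satisfies $\|f\|\le\tau$**. We distinguish whether or not the support almost fills a $(t-1)$-coset.

**PROPOSITION 3.**
Suppose that $\mu_f(U)\le1-\eta$ for every $(t-1)$-matching $U$, where $\eta>0$ is fixed. For large $n$, the support of $f$ contains that of a line function.

**PROOF.**
a) *A representation with boundedly many negative terms.* Take $\delta$ from Lemma 6 and let $\mathcal U$ be the family of $(t-1)$-matchings with $\mu_f(U)\ge\delta/2$. By (1), $|\mathcal U|=O(1)$. With the functions $g_U$ of Proposition 1, Lemma 6 applies to $f-\sum_{U\in\mathcal U}x_Ug_U$. Hence
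$$f=\sum_{U\in\mathcal U}x_Ug_U+\sum_{T\in H}b_Tx_T,\qquad |H|=O(n).$$
Absorb into the $g_U$ all members of $H$ that contain a member of $\mathcal U$.

For a remaining $T\in H$, the probability on $[T]$ of containing a member of $\mathcal U$ or another member of $H$ is at most $2t\delta+o(1)<1$. Since $f\ge0$, we get $b_T>0$.

For $U\in\mathcal U$, every member of $H$ has at least two cells outside $U$. So $\Pr(f\ne g_U\mid U)=O(1/n)$, and Lemma 3 applies to $g_U$.

Collecting terms, we obtain $f=\sum_T b_Tx_T$ over $t$-matchings, with $O(n)$ positive terms and $O(1)$ negative terms. Since $f$ is not elementary, there is a negative term $T$.

b) *An almost complete line.* Let $G$ be the set of cells $w$ free for $T$ such that $T-u+w$ is a positive term for some $u\in T$. Choose one such $u=\varphi(w)$ for each $w\in G$.

Every permutation of $[T]$ contains a positive term. If it avoids $G$, this term has at least two cells outside $T$. So $G$ is avoided with probability $O(1/n)$ on $[T]$. By Lemma 1, some line $\ell$ satisfies $|\ell_T\setminus G|=o(n)$.

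Let $H_\ell=\{T-\varphi(w)+w:w\in\ell_T\cap G\}$. Its cosets are disjoint. Each lies in the support up to a fraction $O(1/n)$, because there are only $O(1)$ negative terms. This has two consequences.

- The part $X$ of the support outside these cosets has size $o(n)(n-t)!$.
- For each $u\in T$, the bound on $\mu_f(T-u)$ gives $|\ell_T\cap\varphi^{-1}(u)|\le(1-\eta+o(1))n$.

c) *The other terms.* Every $t$-matching $T'\notin H_\ell\cup\{T\}$ satisfies
$$\Pr(\pi\text{ contains a member of }H_\ell\mid T')\le1-\eta+o(1).\tag{2}$$
Indeed, if $T'$ has a cell on $\ell$, at most one member can occur, and the probability is $O(1/n)$. Otherwise, $T-u\subset T'$ holds for at most one $u$. The members with $\varphi(w)=u$ contribute at most $1-\eta+o(1)$, and all the others together contribute $O(1/n)$.

By (2), each positive term outside $H_\ell$ has at least a fraction $\eta/2$ of its coset in $X$. By (1), there are $o(n)$ such terms. Together with (2), this shows that any negative term $T'\ne T$ would lie in a permutation containing no positive term. So $T$ is the only negative term.

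d) *The line is complete.* Suppose that $w\in\ell_T\setminus G$. No permutation of $[T+w]$ contains a member of $H_\ell$. None of the $o(n)$ other positive terms is a subset of $T+w$. Hence some permutation of $[T+w]$ contains no positive term, contradicting $f\ge0$.

Thus $\varphi$ is defined on all of $\ell_T$, and it is non-constant there by b). Every permutation in the support of the associated line function contains a positive term and does not contain $T$. So $f$ is positive on it. □

**PROPOSITION 4.**
Suppose that $\mu_f(U)=1-o(1)$ for some $(t-1)$-matching $U$. For large $n$, the support of $f$ contains that of an exceptional function.

**PROOF.**
a) *The counting inequality.* Take $g=g_U$ from Proposition 1. Then $\|f-x_Ug\|=o(N!)$. Apply Lemma 6 and absorb the terms containing $U$ into $g$. We obtain
$$f=x_Ug+\sum_{T\in H}b_Tx_T,\qquad m:=|H|=o(N),$$
where no member of $H$ contains $U$. Each coset $[T]$, $T\in H$, has a permutation containing neither $U$ nor another member. Hence $b_T>0$.

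Identify $[U]$ with $\Pi_N$. If $T\in H$ and $T\cup U$ is a matching, call $T\setminus U$ a *trace*. A trace has between 2 and $t$ cells, and a trace with two cells is called an *edge*.

On $[U]$ we have $g\le f$, with equality on permutations containing no trace. If a matching $M$ with $|M|\le2$ contains no trace, then
$$\Pr(f\ne g\mid M)\le m/(N-2)=o(1).\tag{3}$$
The function $g$ is negative somewhere, since otherwise Result 1 would make $f$ elementary. In particular $m\ge1$.

Let $Z(N-1)!$ be the number of zeros of $f$ in $[U]$. For $H'\subseteq H$, let $\omega(H')(N-1)!$ be the number of permutations outside $[U]$ that contain a member of $H'$. Then $\|f\|=(N-Z+\omega(H))(N-1)!$, so
$$Z\ge2+\omega(H).\tag{4}$$

A coset of $H$ shares at most a fraction $1/(N-1)$ of its elements with $[U]$, or with any other coset of $H$. Therefore
$$\omega(H)\ge\omega(H')+(1-o(1))(m-|H'|),\tag{5}$$
and $\omega(H')\ge|H'|-o(1)$ whenever the cosets of $H'$ are disjoint.

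b) *Two cells carry many zeros.* Let $V$ be the union of the traces, so $|V|\le tm<N$. By Result 1, $g=\sum_w a_wx_w$ with $a_w\ge0$ outside $V$. Some $v\in V$ has $a_v<0$. Let $G_0$ be the set of cells outside $V$ with $a_w=0$.

A zero $\pi$ of $f$ that avoids $V$ is contained in $G_0$. The second new cell of $\pi^v$ is not in $G_0$. Otherwise $\pi^v$ would contain no trace, and $f(\pi^v)=a_v<0$. This cell is therefore the only cell of $\pi^v-v$ outside $G_0$, so $\pi^v$ determines $\pi$. It follows that at most $(N-1)!$ zeros avoid $V$.

Writing $p_w=\Pr(f=0\mid U+w)$, we get from (4) and (5)
$$2+(1-o(1))m\le Z\le1+\sum_{w\in V}p_w.$$
Hence at least two cells satisfy $p_w\ge1/(2t)$, as otherwise the right side would be at most $2+m/2$. By (3), each such cell has $\Pr(g=0\mid w)\ge1/(3t)$.

c) *A second representation of $g$.* Apply Lemma 2 with $\theta=1/(20t)$, and write $g=\nu+\sum_w b_wx_w$. By (ii) and (3), $\nu+\sum_{w\in M}b_w\ge0$ whenever $|M|\le2$ and $M$ is not an edge. In particular $\nu\ge0$ and $b_w\ge-\nu$. Since $g$ is negative somewhere, $\nu>0$. Scale $f$ so that $\nu=1$, and put
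$$W=\{w:b_w<0\},\qquad S=\{w:b_w=-1\},\qquad S'=W\setminus S.$$
Then **every compatible pair of cells of $W$ with at least one cell in $S$ is an edge**. Moreover, every zero of $f$ in $[U]$ contains a cell of $S$ or two cells of $S'$. Thus
$$Z\le|S|+\frac{\text{number of compatible pairs in }S'}{N-1}.\tag{6}$$

Let $p_w\ge1/(2t)$. By (iii) and (3), $w$ forms an edge with every negative cell compatible with it, because $1/(3t)>4\theta$. By (i),
$$|W|\le m+4\theta N=\bigl(1/(5t)+o(1)\bigr)N.$$
If $w\notin S$, every zero through $w$ contains another cell of $W$. This gives $p_w\le|W|/(N-1)<1/(2t)$, a contradiction. So $w\in S$, and b) shows that $|S|\ge2$.

d) *The set $S$ is not contained in a line.* Suppose that $S\subseteq\ell$. Since $g$ is negative somewhere and all $b_w\ge-1$, we have $k:=|W\setminus\ell|\ge1$.

Each cell of $W\setminus\ell$ forms an edge with at least $|S|-1$ cells of $S$. For one such cell, these edges come from members of $H$ with disjoint cosets. By (5),
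$$\omega(H)\ge|S|-1+(1-o(1))(k-1)-o(1).$$
By (6), $Z\le|S|+k|W|/(N-1)\le|S|+k/9$. Hence $Z-\omega(H)\le10/9+o(1)$, contradicting (4).

e) *The shape of $S$.* Pairwise incompatible cells lie on a line, so $S$ contains a compatible pair $s,s'$. Let $e$ be the number of compatible pairs in $S$. Choose a member of $H$ for each of these edges, and call this subfamily $H_S$.

Only two cells other than $s,s'$ are incompatible with both of them. Hence $|S'|\le m-e+2$. The last term in (6) is therefore at most $|S'|^2/(N-1)=o(m-e+1)$. By (4) and (5),
$$\omega(H_S)+(1-o(1))(m-e)\le|S|-2+o(1).\tag{7}$$

Suppose first that all cells of $S$ but one, $v$, lie on a line $\ell$. The cosets of $H_S$ are disjoint, so $\omega(H_S)\ge e-o(1)$. We have $e=|S|-2$ if $S$ contains the cell of $\ell$ incompatible with $v$, and $e=|S|-1$ otherwise. Thus (7) forces the first alternative and $m=e$. In this case call $S$ a *hook*.

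Suppose now that every line misses at least two cells of $S$. By (7) and $\omega(H_S)\ge(1-o(1))e$,
$$(1-o(1))m\le|S|-2+o(1).\tag{8}$$
Let $a$ be the largest number of cells of $S$ on a line. If $a\ge3$, then $e\ge(|S|-a)(a-1)\ge2(|S|-3)$. If $a\le2$, then $e\ge|S|(|S|-3)/2$. In either case $|S|\ge5$ gives $e\ge2|S|-6$, contradicting (8).

If $|S|=3$, then $a=1$ and $e=3$, again contradicting (8). So $|S|=4$, $a\le2$ and $e\le m\le2$. Every cell of $S$ must then share its row with another cell of $S$, and its column with another. Thus $S$ is a rectangle, and $m=e=2$.

f) *Identification.* In both cases $H=H_S$. Put
$$f_0=x_U\Bigl(1-\sum_{w\in S}x_w\Bigr)+\sum_{T\in H}x_T.$$
If $S$ is a rectangle, this is a rectangle function.

If $S$ is a hook, put $T_0=U+v$, and let $D$ be the set of cells of $S$ compatible with $v$. Expanding $x_U$ along $\ell$ gives
$$f_0=\sum_{w\in\ell_{T_0}\setminus D}x_{U+w}+\sum_{w\in D}x_{U-u(w)+v+w}-x_{T_0},\qquad u(w)\in U.$$
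This is a line function, since $1\le|D|=m=o(N)$.

Outside $[U]$, the functions $f$ and $f_0$ have the same support. Inside $[U]$, the support of $f_0$ consists of the permutations avoiding $S$.

Since $m=e$, no edge meets $S'$. So every cell of $S'$ is incompatible with both $s$ and $s'$. There are only two possible cells, and in a hook or a rectangle at least one of them belongs to $S$. Thus $|S'|\le1$, and every zero of $f$ in $[U]$ meets $S$. The support of $f$ therefore contains that of $f_0$. □

**THEOREM 1.**
For every $t\ge2$ there is $n_0(t)$ such that the following holds for $n\ge n_0(t)$. Every non-negative function $f$ of degree at most $t$ on $\Pi_n$ with
$$\|f\|\le(n-t-1)(n-t)!$$
is elementary or is a positive multiple of an exceptional function. The exceptional functions have support of exactly this size and are not elementary. They span extreme rays of the cone of non-negative functions of degree at most $t$.

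**PROOF.**
For large $n$, the support of every non-elementary $f$ as in the statement contains that of an exceptional function $f_0$. Otherwise, take a sequence of counterexamples and a subsequence on which $\max_U\mu_f(U)$ converges. Proposition 4 gives a contradiction if the limit is 1, and Proposition 3 gives one if it is smaller.

By Proposition 2, $\|f\|=\tau$ and the two supports are equal. In particular, every non-negative function of degree at most $t$ with a smaller support is elementary.

Let $\lambda>0$ be the minimum of $f$ on its support. Then $f-\lambda f_0$ is non-negative and has a smaller support, so it is elementary. Its support contains no $t$-coset, so it is zero.

Finally, let $f_0$ be exceptional. It is not elementary, by Proposition 2. The same holds for any non-zero summand in a decomposition of $f_0$ within the cone. Such a summand is therefore a multiple of a 0-1 function with the same support as $f_0$, that is, a multiple of $f_0$. □

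**THEOREM 2.**
For all sufficiently large $n$, every facet of $P_n$ other than the facets $y_{ij\,hk}\ge0$ misses at least $(n-3)(n-2)!$ vertices. The facets that miss exactly this number are those induced by the inequalities (L), their transposes, and the inequalities (R).

**PROOF.**
Affine functions on $P_n$ correspond to functions of degree at most 2 on $\Pi_n$. Facets correspond to extreme rays of the cone of non-negative such functions, and the missed vertices form the support. An elementary function on an extreme ray is a multiple of a single $y_{ij\,hk}$. Apply Theorem 1 with $t=2$. □

**COROLLARY 1.**
Let $t\ge2$ and $n\ge n_0(t)$. A set of fewer than $(n-t-1)(n-t)!$ permutations has an indicator of degree at most $t$ if and only if it is a disjoint union of $t$-cosets. This is false for some sets of size $(n-t-1)(n-t)!$.

**PROOF.**
A disjoint union of $t$-cosets has degree at most $t$. Conversely, by Theorem 1 a non-empty set as in the statement contains a $t$-coset. Remove it and use induction. The exceptional functions give the last assertion. □

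**COROLLARY 2.**
Let $n\ge n_0(2)$. If an instance of QAP has fewer than $(n-3)(n-2)!$ non-optimal permutations, then its relaxation over $P'_n$ gives the exact optimal value. This is false for some instances with exactly that many non-optimal permutations.

**PROOF.**
By Theorem 1, the objective minus its optimal value equals a non-negative combination of the variables $y$ at all vertices. This identity extends to the affine hull of $P_n$, which contains $P'_n$.

Conversely, by linear programming duality, exactness implies that this difference is elementary. So the relaxation is not exact for the slack of (L). □

**REMARK 1.**
There is no further gap on the scale of $(n-1)!$. Let $\{u,w_1,\dots,w_k\}$ be a matching with $3\le k\le n-3$. Aurora and Mehta (2014, Theorem 17) prove that
$$\sum_r y_{u\,w_r}\le x_u+\sum_{r<s}y_{w_r\,w_s}$$
induces a facet for $n\ge6$.

If $K$ counts the cells $w_r$ in a permutation, the slack is $x_u(1-K)+\binom K2$. For $k\sim\sqrt{2\gamma n}$ with $\gamma>0$ fixed, inclusion-exclusion shows that this facet misses $(1+\gamma+o(1))(n-1)!$ vertices.

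Now divide the number of vertices missed by a facet of $P_n$ by $(n-1)!$. By Theorem 2 and this example, the finite limits of these ratios as $n\to\infty$ form exactly the set $\{0\}\cup[1,\infty)$.

## 5. Conclusion

For sufficiently large $n$, we have determined:

- the facets of $P_n$ with the largest and the second largest number of vertices. These two numbers are attained by the inequalities $I_C$ with $|C|=0$ and $|C|=1$;
- for each fixed $t\ge2$, the smallest support of a non-negative function of degree at most $t$ that is not elementary, together with all the functions attaining it.

The proofs do not cover small orders. We do not know whether the bound $(n-3)(n-2)!$ holds for every $n\ge4$, nor how $n_0(t)$ must grow with $t$.

## References

W.P. Adams, T.A. Johnson. *Improved linear programming-based lower bounds for the quadratic assignment problem*. DIMACS Series in Discrete Mathematics and Theoretical Computer Science 16 (1994) 43-75.

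P. Aurora, S.K. Mehta. *New facets of the QAP-polytope*. arXiv:1409.0667 (2014).

P. Aurora, H.R. Tiwary. *On the complexity of some facet-defining inequalities of the QAP-polytope*. arXiv:2010.06401 (2020).

A. Billionnet, S. Elloumi, A. Faye. *The quadratic assignment polytope*. Manuscript, CEDRIC.

A. Blanchard, S. Elloumi, A. Faye, N. Wicker. *Un algorithme de génération de coupes pour le problème de l'affectation quadratique*. INFOR 41 (2003) 35-49.

M. Blum, M. Luby, R. Rubinfeld. *Self-testing/correcting with applications to numerical problems*. Journal of Computer and System Sciences 47 (1993) 549-595.

A. Deza, M. Deza. *On the skeleton of the dual cut polytope*. Report LIENS-93-26 (1993).

D. Ellis, Y. Filmus, E. Friedgut. *Low-degree Boolean functions on $S_n$, with an application to isoperimetry*. arXiv:1511.08694 (2015).

D. Ellis, E. Friedgut, H. Pilpel. *Intersecting families of permutations*. Journal of the American Mathematical Society 24 (2011) 649-682.

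P. Erdős. *On a lemma of Littlewood and Offord*. Bulletin of the American Mathematical Society 51 (1945) 898-902.

Y. Filmus. *A comment on Intersecting families of permutations*. arXiv:1706.10146 (2017).

Y. Filmus. *Boolean functions on $S_n$ which are nearly linear*. arXiv:2107.07833 (2021).

Y. Filmus, G. Kindler, N. Lifshitz, D. Minzer. *Hypercontractivity on the symmetric group*. arXiv:2009.05503 (2020).

M. Jünger, V. Kaibel. *The QAP-polytope and the star transformation*. Discrete Applied Mathematics 111 (2001a) 283-306.

M. Jünger, V. Kaibel. *Box-inequalities for quadratic assignment polytopes*. Mathematical Programming 91 (2001b) 175-197.

M. Padberg, M.P. Rijal. *Location, scheduling, design and integer programming*. Kluwer (1996).
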